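# Episodic Low-rank Linear Quadratic Regulators with Adversarial Initial States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Yang (2020) give a regret bound of order $\widetilde O(m^{3/2}\sqrt K)$ for $K$ episodes of a Linear Quadratic Regulator (LQR) with rank-$m$ transitions. They pose the problem for random or adversarial initial states and analyze the random case. We determine the optimal dependence on the rank in the adversarial case, for a fixed horizon, in two regimes.

When $K$ is at most the ambient dimension and the number of inputs is fixed, the minimax regret is $\min\{m,K\}^{1/3}$ up to one logarithm. The lower bound holds for systems with no noise at all. When $K$ is large, with $p$ inputs and noise variance $\sigma^2$, the minimax regret is $\Theta\big(\sigma p\sqrt{K(1+\min\{\sqrt m,m/p\})}\big)$. In both regimes, initial states fixed in advance admit bounds that do not involve the rank.

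## 1 Introduction

In an episodic LQR problem, a state $x\in\mathbb R^d$ evolves as $x\leftarrow Ax+Bu+w$ under inputs $u\in\mathbb R^p$ and is reset every $H$ steps. The learner pays a known quadratic cost but does not know $M=[A\;\;B]$. Its regret is its excess cost over the optimal controller.

Motivated by control from images, Wang and Yang (2020) study systems whose dynamics act on an unknown subspace of dimension $m\ll d$. Their introduction allows the initial states to be "random/adversarial". Their regret bound, stated for $p=\Theta(m)$, requires them to be i.i.d. and well spread. A reset that depends on earlier episodes falls outside that theorem. This leads to the following question.

> *What is the best possible dependence on the rank when the initial states can react to the past?*

We keep their normalization: initial states and noise lie in the unit ball, and the noise is isotropic. Its variance $\sigma^2$ is then at most $1/d$, so the high-dimensional range $K\le d$ satisfies $\sigma^2K\le1$. For fixed $H$ we prove the following bounds on the minimax expected regret.

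| Regime | Initial states fixed in advance | Adaptive initial states |
|---|---|---|
| $\sigma^2K\le1$, $p$ fixed | $O(\log K)$ | $\widetilde\Theta(\min\{m,K\}^{1/3})$ |
| $K$ large, $p\le\sqrt m$ | $O(\sigma p\sqrt K)$ | $\Theta(\sigma p\,m^{1/4}\sqrt K)$ |
| $K$ large, $\sqrt m\le p\le m$ | $O(\sigma p\sqrt K)$ | $\Theta(\sigma\sqrt{pmK})$ |
| $K$ large, $p\ge m$ | $O(\sigma p\sqrt K)$ | $\Theta(\sigma p\sqrt K)$ |

The first row shows where a low-rank assumption is needed. Without one, an adaptive adversary forces regret $\Omega(K^{1/3})$ on a stable, controllable, fully observed, *deterministic* system with one input. Against a fixed sequence of initial states, the regret is logarithmic at every rank.

Our adversary starts the system in a direction that is slightly correlated with the learner's current error about $B$, while hiding the sign of the correlation. Each such start leaks a little information, and balancing the leak against the cost of exploration gives the fourth root. For the cube root, the adversary also uses the unknown matrix $A$ to manufacture noise from initial states, and concentrates that noise on the direction that currently matters. The matching algorithm re-measures the input response along the directions the system has recently visited.

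**Related works.** Regret for online LQR goes back to Abbasi-Yadkori and Szepesvári (2011). On a single trajectory of length $T$ with unit noise, Simchowitz and Foster (2020) prove the rate $\widetilde\Theta(p\sqrt{dT})$. Perdomo et al. (2021) give dimension-free upper bounds and show that a dependence on $p$ is necessary. The term $\sigma p\sqrt K$ above is the episodic counterpart of these results, and we use Simchowitz and Foster's dichotomy between excessive exploration and poor estimation. Their models have no adversarial resets. After rescaling to unit noise with $d=m$, our single-input rate is $m^{3/4}\sqrt K$, above their $\sqrt{mK}$.

The closest result we know is by Jin (2026). For linear contextual bandits with $d$ actions, adaptive action sets force regret $\Omega(d^{3/4}\sqrt T)$, whereas oblivious ones allow $\widetilde O(\sqrt{dT})$. A fourth-root price of adaptivity was therefore already known for bandits. That result does not cover continuous inputs, quadratic costs or observation of the whole state. To our knowledge, the LQR rates, their transitions at $p=\sqrt m$ and $p=m$, and the noiseless cube-root law are new.

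Aligning a query with an estimation error is an idea from adaptive data analysis (Hardt and Ullman, 2014; Dwork et al., 2015; Wang, Lei and Fienberg, 2016). Hiding information behind a random rotation is standard in oracle lower bounds (Woodworth and Srebro, 2016; see Chen and Hazan, 2021, for control). Our algorithm uses online gradient control with an estimated input response (Simchowitz, Singh and Hazan, 2020) and the energy inequality for least mean squares (Hassibi, Sayed and Kailath, 1996).

## 2 Preliminaries and Notations

In episode $k$ the learner observes $x_{k,1}$, and for $1\le h<H$,
$$x_{k,h+1}=Ax_{k,h}+Bu_{k,h}+w_{k,h}.$$
The episode costs $\sum_{h\le H}x_{k,h}^\top Q_hx_{k,h}+\sum_{h<H}u_{k,h}^\top R_hu_{k,h}$.

Fix $H\ge2$ and $C_0\ge1$. Unless stated otherwise, $c$, $C$, $\lesssim$ and $\asymp$ involve constants depending only on $H$ and $C_0$. For matrices, $\|\cdot\|$ is the operator norm.

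**Assumption 1 (Bounds).** $\|M\|\le C_0$, $\;0\prec Q_h\preceq C_0I$, $\;C_0^{-1}I\preceq R_h\preceq C_0I$, and $\|x_{k,1}\|\le1$.

**Assumption 2 (Rank).** There is an orthogonal projection $P$ of rank at most $m$ with $A=PAP$ and $B=PB$, and the system restricted to its range is controllable.

**Assumption 3 (Noise).** The noise is i.i.d. and centered, with $\|w\|\le1$ and $\mathbb E\,ww^\top=\sigma_0^2I$ for some $\sigma_0\in[0,\sigma]$.

Our hard instances also satisfy the stability conditions of Wang and Yang, with closed-loop norm at most $3/4$ and noise norm at most $1/8$. Our upper bounds use neither stability nor controllability.

**Initial States.** An *adaptive* adversary chooses $x_{k,1}$ from $M$, its own randomness, and the states and inputs of earlier episodes. It sees neither future noise nor the learner's private coins. An *oblivious* adversary also knows $M$, but draws the whole sequence in advance. This includes i.i.d. initial states.

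**Performance Measure.** Let $J_1^*(M,x)$ be the optimal expected cost of an episode started at $x$, and let
$$\mathrm{Reg}(K)=\mathbb E\sum_{k=1}^K\big(\text{cost of episode }k-J_1^*(M,x_{k,1})\big).$$
Every episode contributes a nonnegative amount in expectation. We write $\mathfrak R^{\rm ad}$ and $\mathfrak R^{\rm ob}$ for the minimax values of $\mathrm{Reg}(K)$ against the two kinds of adversary, over all systems of any dimension $d$ satisfying Assumptions 1–3. The learner knows $m$, $\sigma$, $K$ and the costs.

**Stacked Notation.** Let $n=p(H-1)$. Within an episode, put $\mathbf x=(x_2,\dots,x_H)$, $\mathbf u=(u_1,\dots,u_{H-1})\in\mathbb R^n$ and $\mathbf w=(w_1,\dots,w_{H-1})$. Then
$$\mathbf x=Fx_1+G\mathbf u+\zeta. \tag{1}$$
Here $\|F\|,\|G\|\le C$, and $\zeta$ is linear in $\mathbf w$, with $\|\zeta\|\le C$ and $\mathbb E\,\zeta\zeta^\top\preceq C\sigma^2I$. Up to the term in $x_1$, the cost is $\mathbf x^\top\mathbf Q\mathbf x+\mathbf u^\top\mathbf R\mathbf u$ for block-diagonal $\mathbf Q$ and $\mathbf R$.

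Put $z=\mathbf Q\mathbf x$, and let $\Pi$ project onto $\mathbf Q\,(\operatorname{range}P)^{H-1}$. Since $x_{h+1}-w_h\in\operatorname{range}P$,
$$\operatorname{rank}\Pi\le m(H-1),\qquad (I-\Pi)z=(I-\Pi)\mathbf Q\mathbf w. \tag{2}$$

## 3 Learning with Adaptive Initial States

Our algorithm runs gradient descent on a controller, using an estimate $\widehat G$ of $G$ obtained from occasional probes. It never estimates $P$.

### 3.1 Online Control Design

Let $\phi_h=(x_1,\dots,x_h,u_1,\dots,u_{h-1})$. Let $(\mathbf x^*,\mathbf u^*)$ be the trajectory of the optimal policy under the same initial state and noise. The input $u_h^*$ is linear in $x_1,w_1,\dots,w_{h-1}$, and $w_i=x_{i+1}-Ax_i-Bu_i$. Hence, whatever inputs are played,
$$u_h^*=\Theta_h^*\phi_h$$
for a fixed matrix with $\|\Theta_h^*\|\le C_1=C_1(H,C_0)$.

In an **ordinary episode** we play $u_h=\Theta_h\phi_h$, starting from $\Theta_h=0$. Afterwards we compute $\hat g=\widehat G^\top z+\mathbf R\mathbf u$. We replace $\Theta_h$ by the Frobenius projection of $\Theta_h-\eta\hat g_h\phi_h^\top$ onto $\{\|\Theta\|\le C_1\}$, where $\eta=c/(1+\sigma\sqrt K)$. By induction on $h$, all states and inputs in an ordinary episode have norm at most $C$.

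### 3.2 Probing

A **probe** of column $i$ has an amplitude $\gamma\ge1$ and a window, which is a set of $t$ episodes fixed in advance. Draw a secret uniform episode of the window and a uniform sign $s$. Start with $X=0$ and $U=0$. After each earlier episode of the window, update
$$X\leftarrow X+\tfrac1n(\mathbf x-Xx_1)x_1^\top,\qquad U\leftarrow U+\tfrac1n(\mathbf u-Ux_1)x_1^\top.$$
In the chosen episode, play $\mathbf u=Ux_1+\gamma s\mathbf e_i$ and return $s(\mathbf x-Xx_1)/\gamma$ as an estimate of $G\mathbf e_i$.

A **sweep** probes each of the $n$ columns once. All windows are disjoint, and an output is used only after its window ends. We use two schedules.

**Schedule A (refresh).** Use epochs of lengths $T_0,2T_0,4T_0,\dots$. Episodes without a probe use zero input in the first epoch and are ordinary afterwards. For a later epoch of length $T$, choose an integer $1\le L\le T/(8n)$ and put
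$$\Phi=\frac{\min\{T,\;m(n^2+\sigma^2T)\}}{L}+L\sigma^2T+n^2L^2. \tag{3}$$

1. A sweep with $\gamma^2=\sqrt\Phi$, spread evenly over the even episodes of the previous epoch, gives $\widehat G_0$.
2. Split the epoch into $L$ nearly equal batches. A sweep with $\gamma^2=\sqrt\Phi/L$, spread evenly over the odd episodes of batch $j$, gives $\widetilde G_j$.
3. Let $V_j$ have columns $z_k/\sqrt b$, where $k$ runs over the ordinary episodes of batch $j$. Here $b=CT/L$ is chosen so that $\|V_j\|_F\le1$.
4. Batch $j$ uses $\widehat G_j$, where $\widehat G_1=\widehat G_2=\widehat G_0$ and
$$\widehat G_{j+2}=\widehat G_j+V_jV_j^\top(\widetilde G_{j+1}-\widehat G_j).$$

**Schedule B (explore first).** Run $N=\lceil(m+n)/\sigma^2\rceil$ sweeps on consecutive windows of length $t=\lceil n^2/\sigma^2\rceil$, with zero input between probes. Use $\gamma^2=\beta/N$, where $\beta\ge N$ is a parameter. All later episodes are ordinary and use the average of these sweeps.

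## 4 Regret Analysis

**Theorem 1.** *Fix $p$, and allow constants to depend on it. Suppose $\sigma^2K\le1$, and let $\bar m=\min\{m,K\}$. Then*
$$\bar m^{1/3}\;\lesssim\;\mathfrak R^{\rm ad}\;\lesssim\;\bar m^{1/3}\log(2K/\bar m),\qquad \mathfrak R^{\rm ob}\lesssim\log(2K).$$
*In particular, for noiseless systems of unrestricted rank, $\mathfrak R^{\rm ad}\asymp K^{1/3}$.*

**Theorem 2.** *Suppose $\sigma>0$, $\sigma^2(m+\log K)\le1$ and $K\ge C((m+p)/\sigma)^{10}$. Then*
$$\mathfrak R^{\rm ad}\asymp\sigma p\sqrt{K\big(1+\min\{\sqrt m,\;m/p\}\big)},\qquad \mathfrak R^{\rm ob}\lesssim\sigma p\sqrt K.$$
*The lower bound needs only $K\ge(m+p)^2$ in place of the last hypothesis. The upper bounds need only $\sigma\le1$ in place of $\sigma^2(m+\log K)\le1$.*

Bounded isotropic noise in dimension $d\ge m$ always has variance at most $1/m$. The additional $\log K$ lets us truncate Gaussian noise. For $p\asymp m\le d$, taking $\sigma=m^{-1/2}$ gives regret $O(\sqrt{mK})$ once $K$ exceeds a polynomial in $m$. This is a factor $m$ below the bound of Wang and Yang, even with adaptive initial states.

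### 4.1 Part I: Lower Bounds

Both lower bounds come from one estimation game. Its parameters are positive integers $r,p,L$ and reals $\kappa>0$, $\nu\ge0$, such that
$$\kappa\le\min\Big\{\frac r{2L},\;\frac r{2p},\;L(1+\nu)\Big\},\qquad\text{and either }\nu=0\text{ or }p=1. \tag{4}$$

A matrix $Z\in\mathbb R^{r\times p}$ with independent standard Gaussian entries is shown to the adversary. In round $l=1,\dots,L$, the adversary announces a unit vector $q_l$. The player then makes finitely many adaptive measurements. In each, it chooses $a\in\mathbb R^p$ and sees
$$Za+\xi+\sqrt\nu\,\chi\,q_l,\qquad \xi\sim N(0,I_r),\quad\chi\sim N(0,1),$$
with fresh noise. The round ends with an estimate $\hat\theta_l$ of $Z^\top q_l$. The adversary sees all past measurements and their noise.

**Lemma 1.** *Under (4), there is an adversary with the following properties.*

1. *The vectors $q_l$ are independent and uniform on the sphere.*
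2. *For every fixed orthogonal matrix $O$, $\;\mathbb E\|Z^\top Oq_l\|^2\lesssim p(1+\kappa)$.*
3. *If the player always has $\sum\|a\|^2\le\alpha p$ over the whole game, where $\alpha=2^{-18}$, then with probability at least $2^{-7}$,*
$$\sum_l\|\hat\theta_l-Z^\top q_l\|^2\ge cLp(1+\kappa).$$

The proof is in Appendix A. Condition (4) explains the two exponents. For $p=1$, the choice $\nu=0$ permits $\kappa\asymp r^{1/2}$, while $\nu=L$ permits $\kappa\asymp r^{2/3}$. The regret will scale as $\sqrt\kappa$.

We embed the game in a **core system** on $\mathbb R^r$ with identity costs. Let $O$ be the cyclic shift, let $L$ divide $K$, and let each round last $K/L$ episodes. In round $l$, set
$$x_1=\tfrac12O^\top q_l,\qquad x_{h+1}=\tfrac14Ox_h+Bu_h+w_h,\qquad w_h=\sigma_0(\xi+\sqrt\nu\,\chi\,q_l), \tag{5}$$
where
$$B=\tau Z,\qquad \tau^2=\frac{c_\tau\sigma_0}{\sqrt{K(1+\kappa)}}.$$
Let $\bar{\mathbf u}=-G^\top Fx_1$, an open-loop input available to anyone who knows the system. Let $\mathcal X$ be the learner's total cost minus the total cost of $\bar{\mathbf u}$, under the same initial states and disturbances.

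**Proposition 1.** *There are constants $c_\tau,c_0\in(0,1/16]$ with the following property. Suppose (4) holds and $\sigma_0^2(r+\nu)\le c_0$. For every learner, and every event $\mathcal E$ of probability at least $1-2^{-9}$ on which $\|B\|^2\le c_0$,*
$$\mathbb E[\mathcal X\,1_{\mathcal E}]\gtrsim\sigma_0\,p\sqrt{K(1+\kappa)}.$$

The proof is in Appendix B. The core system does not itself satisfy Assumption 3. Appendix C turns it into valid instances, by truncating the noise for Theorem 2 and by simulating it inside a deterministic system for Theorem 1.

### 4.2 Part II: Upper Bounds

Let $\Delta_k$ be the error $\widehat G-G$ of the estimate used in episode $k$. The next three lemmas are proved in Appendix D.

**Lemma 2.** *The expected regret of the ordinary episodes is at most*
$$Cn(1+\sigma\sqrt K)+C\,\mathbb E\sum_{k\text{ ordinary}}\|\Delta_k^\top z_k\|^2.$$

**Lemma 3.** *A probe has expected regret at most $C\gamma^2$. If a sweep returns $\widetilde G$, and $V$ is determined before the sweep begins, then conditionally on that past,*
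$$\mathbb E\|V^\top(\widetilde G-G)\|_F^2\lesssim\frac n{\gamma^2}\min\Big\{\Big(\sigma^2+\frac nt\Big)\|V\|_F^2,\;\|V\|^2\Big\}. \tag{6}$$
*In Schedule B, for every fixed projection $\Pi'$ of rank $r\le H(m+n)$,*
$$\mathbb E\|\Pi'(\widehat G-G)\|^2\lesssim(r+n)\sigma^2/\beta. \tag{7}$$

**Lemma 4.** *In each epoch of Schedule A after the first, the ordinary episodes satisfy $\mathbb E\sum_k\|\Delta_k^\top z_k\|^2\lesssim n\sqrt\Phi$. The probes made for that epoch have expected regret $O(n\sqrt\Phi)$.*

**Proof of the upper bounds.** In Schedule A with $K>T_0$, we may complete the last epoch. This at most triples $K$ and does not decrease the regret. The zero-input episodes cost $O(T_0)$.

*Theorem 1, adaptive case.* Use Schedule A with $T_0=64n^2$ and $L=\lceil\min\{T,m\}^{1/3}\rceil$. Since $\sigma^2T\lesssim1$ and $n$ is fixed, (3) gives $\sqrt\Phi\lesssim\min\{T,m\}^{1/3}$. Sum over epochs and apply Lemmas 2 and 4.

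*Theorem 1, oblivious case.* Keep these epochs, but use only $\widehat G_0$, obtained with $\gamma=1$. Write
$$z_k=\mathbf Q\mathbf x_k^*+\mathbf QG(\mathbf u_k-\mathbf u_k^*). \tag{8}$$
Given the initial states, $\mathbf x_k^*$ is independent of $\widehat G_0$. Apply (6) with $V=\mathbf Q\mathbf x_k^*$ and with $V=\mathbf QG$. Since $\|\mathbf u_k-\mathbf u^*_k\|\le C$, each ordinary episode contributes $O(1/T)$ to the sum in Lemma 2. Each epoch therefore costs $O(1)$.

*Theorem 2, adaptive case.* Use Schedule A with $L=\lceil\sqrt m\rceil$ and $T_0=\lceil8n^2L/\sigma^2\rceil$. Then $\Phi\lesssim\sqrt m\,\sigma^2T$, and the regret is $O(\sigma p\,m^{1/4}\sqrt K)$.

Alternatively, use Schedule B. By (2), $z_k$ lies in the span of $\operatorname{range}\Pi$ and $\mathbf Q\mathbf w_k$. This space has dimension at most $mH$ and is independent of $\widehat G$. By (7) and Lemma 2,
$$\mathrm{Reg}(K)\lesssim Nnt+n\beta+n(1+\sigma\sqrt K)+K(m+n)\sigma^2/\beta.$$
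Take $\beta=\sigma\sqrt{K(m+n)/n}$. The hypothesis on $K$ gives $\beta\ge N$ and $Nnt\lesssim\sigma\sqrt K$. The regret is then $O(\sigma p\sqrt{K(1+m/p)})$. Choose the better of the two schedules.

*Theorem 2, oblivious case.* Use Schedule B and condition on the initial states. By (8), $z_k$ lies in a space of dimension at most $n+1$ that is independent of $\widehat G$. The last term above becomes $Kn\sigma^2/\beta$. Take $\beta=\sigma\sqrt K$. ∎

## 5 Conclusion

For a fixed horizon, the guarantee of Wang and Yang can be improved and extended to adaptive initial states. With a fixed number of inputs, the unavoidable price of rank is $m^{1/3}$ when $m\le K\le d$, and a factor $m^{1/4}$ when $K$ is large. Neither price is paid for oblivious initial states.

Our bounds are in expectation, and their constants may be exponential in $H$. We have not determined whether the logarithm in Theorem 1 is necessary, how that theorem depends on a growing number of inputs, or the exact rate between the two ranges of $K$.

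## Appendix A: Proof of Lemma 1

Put $\epsilon=\sqrt{\kappa/r}$. By (4), $p\epsilon^2\le1/2$ and $2\epsilon^2L\le1$.

**Step 1: The adversary.** Let $\mathcal H_l$ contain the player's coins and the following data from rounds before $l$: the vectors $Za+\xi$, the scalars $\chi$, and the pairs $(s,y)$ defined below. We maintain that, given $\mathcal H_l$, the matrix $Z$ has mean $\mu_l$ and independent Gaussian rows with a common covariance $S_l\preceq I$. Initially $\mu_1=0$ and $S_1=I$.

Diagonalize $S_l=U\Lambda U^\top$ with $\lambda_1\ge\dots\ge\lambda_p$, and put $\Gamma=\Lambda^{1/2}U^\top$. Then
$$Z=\mu_l+W\Gamma,$$
where $W$ is standard Gaussian and independent of $\mathcal H_l$. Draw $s$ uniformly from $\{\pm1\}^p$ and $g\sim N(0,I_r)$. Set
$$y=\epsilon Ws+\sqrt{1-p\epsilon^2}\,g,\qquad q_l=y/\|y\|.$$

Given $s$, observing $y$ amounts to measuring $Z$ along $\epsilon\Gamma^{-1}s$ with noise variance at least $1/2$. The Gaussian form of the posterior therefore persists. The pair $(\mu_{l+1},S_{l+1})$ is given by the usual regression formulas, which do not involve the player's coins.

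Since $\|\Gamma^{-1}s\|^2=\operatorname{tr}S_l^{-1}$,
$$\operatorname{tr}S_{l+1}^{-1}\le(1+2\epsilon^2)\operatorname{tr}S_l^{-1}+\sum_{\text{round }l}\|a\|^2.$$
Under the budget in item 3, this gives $\operatorname{tr}S_l^{-1}\le e(1+\alpha)p\le3p$ for all $l\le L+1$. Hence
$$\lambda_j(S_l)\ge1/6\qquad\text{for }j\le\lceil p/2\rceil. \tag{9}$$

**Step 2: Items 1 and 2.** These do not use the budget. Given $(\mathcal H_l,s)$, we have $y\sim N(0,I_r)$, which proves item 1.

Next write $W=\epsilon ys^\top+W^\circ$. Given $(\mathcal H_l,s,y)$, the rows of $W^\circ$ are independent and centered, with covariance at most $I$. We have
$$Z^\top Oq_l=\mu_l^\top Oq_l+\epsilon\langle y,Oq_l\rangle\Gamma^\top s+\Gamma^\top(W^\circ)^\top Oq_l.$$
The second moments of the three terms are at most $\mathbb E\|\mu_l\|_F^2/r\le p$, $\;\epsilon^2rp=\kappa p$, and $p$. This proves item 2.

**Step 3: Isolating one sign.** Fix $l$ and $j\le\lceil p/2\rceil$, and let $W_i$ denote column $i$ of $W$. Put
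$$v=1-(p-1)\epsilon^2\in[\tfrac12,1],\qquad \tilde y=y-\epsilon\sum_{i\ne j}s_iW_i,\qquad W_j'=W_j-\frac{\epsilon s_j}{v}\tilde y.$$
Given $s$, the vectors $\tilde y$, $W_j'$ and $(W_i)_{i\ne j}$ are independent centered Gaussians whose laws do not depend on $s$. Let $\mathcal G$ be generated by these vectors, by $(s_i)_{i\ne j}$, and by $\mathcal H_l$. Then $\mathcal G$ determines $q_l$, and $s_j$ is uniform given $\mathcal G$.

Given $\mathcal G$, changing $s_j$ from $-1$ to $1$ has two effects:

- It shifts the mean of a measurement by $(2\epsilon/v)(\Gamma a)_j\,\tilde y$.
- It shifts $\langle W_j,q_l\rangle$ by $2\rho$, where $\rho=(\epsilon/v)\langle\tilde y,q_l\rangle$.

Consider the $\mathcal G$-measurable event
$$\mathcal A=\{\rho\ge\sqrt\kappa/2,\;\|\tilde y\|^2\le32r\}.$$
Given $y$, the vector $\tilde y$ is Gaussian with mean $vy$, so $\rho\ge\epsilon\|y\|$ with probability at least $1/2$. The Paley–Zygmund inequality gives $\mathbb P(\|y\|^2\ge r/4)\ge3/16$. Markov's inequality gives $\mathbb P(\|\tilde y\|^2>32r)\le1/32$. Thus $\mathbb P(\mathcal A)\ge1/16$.

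**Step 4: The sign is hard to test.** Since $\nu=0$ or $\tilde y=y$,
$$\tilde y^\top(I+\nu q_lq_l^\top)^{-1}\tilde y=\frac{\|\tilde y\|^2}{1+\nu}.$$
On $\mathcal A$, the Kullback–Leibler divergence contributed by one measurement is therefore at most
$$\frac{256\,\kappa}{1+\nu}(\Gamma a)_j^2\le256L\,(\Gamma a)_j^2.$$
Let $e_{lj}=\sum_{\text{round }l}(\Gamma a)_j^2$. Let $\mathrm{TV}$ be the total variation distance, given $\mathcal G$, between the laws of the player's observations in round $l$ under the two signs. The chain rule and Pinsker's inequality, averaged over both directions, give
$$\mathrm{TV}^2\le128L\,\mathbb E[e_{lj}\mid\mathcal G]\quad\text{on }\mathcal A.$$
Since $\sum_{l,j}e_{lj}\le\alpha p$, the average of $\mathbb E[\mathrm{TV}\,1_{\mathcal A}]$ over the $L\lceil p/2\rceil$ pairs $(l,j)$ is at most $\sqrt{256\alpha}=1/32$.

**Step 5: Item 3.** Put $\hat\omega=\Gamma^{-\top}(\hat\theta_l-\mu_l^\top q_l)$. Then
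$$\|\hat\theta_l-Z^\top q_l\|^2=\sum_j\lambda_j\big(\hat\omega_j-\langle W_j,q_l\rangle\big)^2.$$
Given $\mathcal G$, the two-point testing bound shows that $|\hat\omega_j-\langle W_j,q_l\rangle|\ge|\rho|$ with probability at least $(1-\mathrm{TV})/2$. So the expected fraction of pairs with error at least $\sqrt\kappa/2$ is at least $\frac12(\frac1{16}-\frac1{32})=\frac1{64}$. With probability at least $2^{-7}$, this fraction is at least $2^{-7}$. Together with (9), this proves item 3 when $\kappa\ge1$.

If $\kappa<1$, condition on $\mathcal H_{l+1}$ instead. The answer $\hat\theta_l$ is then fixed, and $Z^\top q_l$ is Gaussian with covariance $S_{l+1}$. By (9), the error along each of its top $\lceil p/2\rceil$ eigenvectors is at least $1/\sqrt6$ with probability greater than $1/64$. The same counting argument applies. ∎

## Appendix B: Proof of Proposition 1

Put
$$D=K\tau^2p(1+\kappa)=c_\tau\sigma_0\,p\sqrt{K(1+\kappa)},\qquad \mathcal L=\sum_k\|\mathbf u_k-\bar{\mathbf u}_k\|^2.$$

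**Step 1: Reduction to $\mathcal L$.** By (1), one episode contributes
$$\|\mathbf u-\bar{\mathbf u}\|^2+2\langle G^\top\zeta,\mathbf u-\bar{\mathbf u}\rangle+\|G\mathbf u\|^2-\|G\bar{\mathbf u}\|^2$$
to $\mathcal X$. Since $\|G\|\le\frac43\|B\|$,
$$\mathcal X\ge\tfrac12\mathcal L-2\sum_k\|G^\top\zeta_k\|^2-2\|B\|^2\sum_k\|\bar{\mathbf u}_k\|^2. \tag{10}$$

We have $\bar u_h=-\psi_hB^\top(O/4)^hx_1$, where $\psi_h=\sum_{i=0}^{H-h-1}16^{-i}\in[1,2]$. Each block of $G^\top\zeta$ is a sum of at most $H^2$ terms $B^\top O^iw_h$, with $i\in\mathbb Z$ and coefficients at most one. The variables $\xi,\chi$ in $w_h$ are independent of $(Z,q_l)$. Item 2 of Lemma 1 therefore gives
$$\mathbb E\sum_k\|\bar{\mathbf u}_k\|^2\le CD,\qquad \mathbb E\sum_k\|G^\top\zeta_k\|^2\le C\sigma_0^2(r+\nu)D. \tag{11}$$

**Step 2: $\mathcal L$ is large.** The learner defines a player in the game. Indeed, $(x_{h+1}-\frac14Ox_h)/\sigma_0$ is a measurement with $a=\tau u_h/\sigma_0$. Let $\hat\theta_l$ be the average of $-8u_{k,1}/(\psi_1\tau)$ over round $l$. Since $\bar u_1=-\psi_1\tau Z^\top q_l/8$, Jensen's inequality gives
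$$\mathcal L\ge\frac{K\tau^2}{64L}\sum_l\|\hat\theta_l-Z^\top q_l\|^2. \tag{12}$$

Couple this player with a copy that stops measuring just before it would exceed the budget $\alpha p$. By item 3, (11) and Markov's inequality, with probability at least $2^{-8}$ both the copy has the error stated in item 3 and $\sum_k\|\bar{\mathbf u}_k\|^2\le C'D$. On this event there are two cases.

- If the learner stays within the budget, the two runs agree, and (12) gives $\mathcal L\ge c_1D$.
- Otherwise $\sum_k\|\mathbf u_k\|^2>\alpha p\sigma_0^2/\tau^2=\alpha D/c_\tau^2$. Then $\mathcal L\ge(\alpha/(2c_\tau^2)-C')D\ge c_1D$, once $c_\tau$ is small.

Thus $\mathbb P(\mathcal L\ge c_1D)\ge2^{-8}$.

**Step 3: Final step.** Combining this with (10) and (11),
$$\mathbb E[\mathcal X1_{\mathcal E}]\ge2^{-10}c_1D-Cc_0D.$$
Choose $c_0$ small. ∎

## Appendix C: The Hard Instances

The standard bound on the norm of a Gaussian matrix gives
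$$\mathbb E\|B\|^2\lesssim\tau^2(r+p)\le\frac{\sigma_0(r+p)}{\sqrt{K(1+\kappa)}}. \tag{13}$$

All instances below have $\|A\|\le5/8$, $\|B\|\le1/4$, $Q_h\preceq I$ and $R_h=I$. Comparison with zero input bounds their Riccati matrices by $2I$. Their optimal gains thus have norm at most $2\|B\|$, and their closed loops have norm at most $3/4$. Because $R_h=I$, the gains are Lipschitz in $M$ on bounded sets, uniformly in the dimensions.

### C.1 Lower bound of Theorem 2

Take
$$r=m,\qquad \nu=0,\qquad \kappa=\tfrac14\min\{\sqrt m,m/p\},\qquad L=\lceil4\kappa\rceil,\qquad \sigma_0=c\sigma.$$
These satisfy (4). Round $K$ down to a multiple of $L$, which loses at most a factor of two.

Let $\mathcal E$ be the event that $\|B\|^2\le c_0$ and every disturbance has norm at most $1/8$. Recall that $K\ge(m+p)^2$ and $\sigma^2(m+\log K)\le1$. For small $c$, (13), Gaussian concentration and a union bound give $\mathbb P(\mathcal E)\ge1-2^{-9}$. Also $\sigma_0^2m\le c_0$.

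The matrix $Z$, the disturbances, and the coins of both sides are independent, and remain so given $\mathcal E$. The conditioned disturbances are i.i.d., bounded and rotation invariant, with variance at most $\sigma_0^2$. The adversary continues to use the formulas of Appendix A.

The pair $(O/4,B)$ is almost surely controllable. Indeed, the Krylov determinant of the first column of $B$ is a polynomial that is nonzero at $\mathbf e_1$. The conditioned law is therefore a mixture of valid instances.

In each instance, $\bar{\mathbf u}$ has expected cost at least $J_1^*$. Hence the average regret is at least
$$\mathbb E[\mathcal X\mid\mathcal E]\gtrsim\sigma p\sqrt{K(1+\kappa)}.\qquad∎$$

### C.2 Lower bound of Theorem 1

We may take $p=1$, since additional inputs can be given zero columns in $B$. Let
$$L=\big\lfloor\min\{K,\;m/(2H^3)\}^{1/3}\big\rfloor.$$
If $L=0$, use the scalar systems $A=1/2$, $B=\pm1/4$ with $x_1=1$. Their optimal first inputs are opposite and bounded away from zero, so the regret is at least a constant.

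Otherwise we use only the first $L^3$ episodes. Take
$$r=L^3,\qquad \nu=L,\qquad \kappa=L^2/2,\qquad \sigma_0^2=c/L^3.$$
These satisfy (4), and the bound in Proposition 1 is of order $L\asymp\bar m^{1/3}$. It remains to realize (5) without noise.

**Step 1: The disturbances have small operator norm.** Let $\mathcal W$ have as its columns all $N=(H-1)L^3$ disturbances of the core system, in time order. Let $\chi^{(l)}\in\mathbb R^{(H-1)L^2}$ collect the scalars $\chi$ of round $l$. Then
$$\mathbb E\|\mathcal W\|\le\sigma_0(\sqrt r+\sqrt N)+\sigma_0\sqrt L\;\mathbb E\Big[\big\|[q_1\cdots q_L]\big\|\max_l\|\chi^{(l)}\|\Big].$$
By item 1 of Lemma 1, the off-diagonal part of the Gram matrix of the $q_l$ has expected squared Frobenius norm at most $L^2/r\le1$. So $\mathbb E\|[q_1\cdots q_L]\|^2\le2$. Also $\mathbb E\max_l\|\chi^{(l)}\|^2\lesssim L^2$. By Cauchy–Schwarz, $\mathbb E\|\mathcal W\|\lesssim\sqrt c$.

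With (13), a small $c$ ensures that
$$\mathcal E=\{4^H\|\mathcal W\|<1,\;\|B\|^2\le c_0\}$$
has probability at least $1-2^{-9}$, and that $\sigma_0^2(r+\nu)\le c_0$.

**Step 2: A deterministic system that produces them.** Let $\Omega$ be an independent Haar orthogonal matrix of size $r+N$, and let $J=[I_r\;\;0]$. The state is $(x^0,x^1,\dots,x^{H-1})\in\mathbb R^r\times(\mathbb R^{r+N})^{H-1}$, with dynamics
$$x^0\leftarrow\tfrac14Ox^0+\tfrac14J\Omega^\top x^1+Bu,\qquad x^i\leftarrow\tfrac14x^{i+1}\quad(1\le i<H),$$
where $x^H=0$. Its transition matrix $A_c$ has norm at most $1/2$.

Before an episode, the adversary draws that episode's disturbances as in (5). Number all disturbances in time order as $w_1,\dots,w_N$. Let $b_t\in\mathbb R^N$ be column $t$ of the upper triangular Cholesky factor of $I-16^H\mathcal W^\top\mathcal W$. This column depends only on $w_1,\dots,w_t$, and is defined whenever $4^H\|[w_1\cdots w_t]\|<1$. If that condition fails, the adversary uses zero initial states from the current episode on.

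The vectors $f_t=(4^Hw_t,b_t)$ are orthonormal. Put $\omega_t=\Omega f_t$. The adversary starts the episode at
$$x^0=\tfrac12O^\top q_l,\qquad x^h=4^{h-H}\omega_{t(h)}\quad(1\le h<H),$$
where $t(h)$ indexes the episode's $h$-th disturbance. This state has norm at most one. At step $h$, the block $x^0$ receives the term
$$4^{-H}J\Omega^\top\omega_{t(h)}=w_{t(h)}.$$
Thus $x^0$ follows (5) exactly. The cost of the other blocks does not depend on the inputs.

**Step 3: The extra blocks reveal nothing.** Condition on all underlying randomness except $\Omega$. The interaction depends on $\Omega$ only through the vectors $\omega_t$, so $f_t$ is determined by $\omega_1,\dots,\omega_{t-1}$. It is also orthogonal to the earlier $f_i$. By Haar invariance, given the earlier $\omega_i$, the vector $\omega_t$ is uniform on the unit sphere of their orthogonal complement.

If the adversary stops, extend the sequence by the same rule. Then $(\omega_t)$ is a uniform orthonormal frame, independent of everything we conditioned on. We may count it among the learner's coins. This defines a learner for the core system, whose run agrees with the real run on $\mathcal E$.

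Without noise, each episode has nonnegative regret on every sample path. On $\mathcal E$, the total is at least $\mathcal X$. Restrict the prior to $\|B\|^2\le c_0$. By Proposition 1, the average regret is at least $\mathbb E[\mathcal X1_{\mathcal E}]\gtrsim L$.

**Step 4: Controllability.** The system so far has dimension $d_c\le H^2r$ but is not controllable. We add a feedback loop that is too slow to act within an episode. Write $x$ for its whole state and $B_c$ for its input vector. Add blocks $y^1,\dots,y^H\in\mathbb R^{d_c}$, always started at zero, and set
$$x\leftarrow A_cx+\tfrac18\Xi y^H+B_cu,\qquad y^1\leftarrow\tfrac18x,\qquad y^{i+1}\leftarrow\tfrac18y^i.$$
Here $\Xi$ is independent and uniform on the operator-norm unit ball. The new transition matrix has norm at most $5/8$, and the dimension is at most $2H^3r\le m$.

Since $y^H=0$ throughout every episode, $\Xi$ affects no trajectory. Let $Q_h$ equal $\big(1-\sum_{i=1}^{H-h}64^{-i}\big)I$ on $x$, and $I$ on the new blocks. Then the learner's information and total cost are exactly as before.

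By the Hautus test, failure of controllability requires $\lambda\in\mathbb C$ and a complex vector $v\ne0$ with
$$v^\top B_c=0,\qquad v^\top\Xi=8^{H+1}\lambda^H\,v^\top(\lambda I-A_c).$$
Almost surely $B_c\ne0$, so there are $d_c-2$ parameters for $v$ up to scale. There is one for $\lambda$, and then $d_c^2-d_c$ for $\Xi$. The bad matrices $\Xi$ therefore lie in an algebraic set of dimension at most $d_c^2-1$, whose real points have measure zero. Assumption 2 holds almost surely. ∎

## Appendix D: Proofs of Lemmas 2–4

Expanding the square shows that, whenever $\|V\|\le1$,
$$\|D+V(Y-V^\top D)\|_F^2\le\|D\|_F^2+\|Y\|_F^2-\|V^\top D\|_F^2. \tag{14}$$

### D.1 Proof of Lemma 2

Put $\delta=\mathbf u-\mathbf u^*$, $\;\mathbf S=\mathbf R+G^\top\mathbf QG$ and $g^*=G^\top\mathbf Q\mathbf x^*+\mathbf R\mathbf u^*$. Then $cI\preceq\mathbf S\preceq CI$ and
$$\hat g=g^*+\mathbf S\delta+\Delta^\top z.$$

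The input $\mathbf u^*$ is optimal among all nonanticipating inputs. Hence $g_h^*$ has mean zero given the past at step $h$. It follows that $\mathbb E\langle g^*,\delta\rangle=0$, and that the episode's expected regret is $\mathbb E\,\delta^\top\mathbf S\delta$.

Moreover, $g_h^*$ is linear in $(x_1,\mathbf w)$, so almost surely it equals its part involving $w_h,\dots,w_{H-1}$. The coefficient matrices have $p$ rows and bounded norm. Thus $\mathbb E\|g^*\|^2\lesssim n\sigma^2$.

We have $\delta_h=(\Theta_h-\Theta_h^*)\phi_h$, $\;\|\phi_h\|\le C$ and $\sum_h\|\Theta_h^*\|_F^2\lesssim n$. Telescoping $\sum_h\|\Theta_h-\Theta_h^*\|_F^2$ over the ordinary episodes gives
$$\sum_k\langle\hat g_k,\delta_k\rangle\le Cn/\eta+C\eta\sum_k\|\hat g_k\|^2.$$
Write $\mathcal R=\mathbb E\sum_k\delta_k^\top\mathbf S\delta_k$ and $\mathcal B=\mathbb E\sum_k\|\Delta_k^\top z_k\|^2$. Taking expectations,
$$\mathcal R\le C\sqrt{\mathcal R\mathcal B}+Cn/\eta+C\eta\,(Kn\sigma^2+\mathcal R+\mathcal B).$$
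With $\eta=c/(1+\sigma\sqrt K)$ and $c$ small, this rearranges to the claim. ∎

### D.2 Proof of Lemma 3

Put $\widehat F=X-GU$. By (1), it follows the update
$$\widehat F\leftarrow\widehat F+\tfrac1n(Fx_1+\zeta-\widehat Fx_1)x_1^\top.$$
The probe returns $G\mathbf e_i+s(e+\zeta)/\gamma$, where $e=(F-\widehat F)x_1$.

Consider the run in which this probe is omitted and the updates continue through the window. That run is independent of the secret probe time. It agrees with the real run up to and including the choice of the initial state at that time. So the moments of $e$ and $Ux_1$ at the probe equal their averages over the window in this run. All expectations below are conditional on the past before the window.

For a unit vector $v$, put $f=(F-\widehat F)^\top v$. One update changes $\mathbb E\|f\|^2$ by at most $-\frac1n\mathbb E\langle f,x_1\rangle^2+C\sigma^2/n^2$. Telescoping gives
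$$\mathbb E\,ee^\top\preceq C\Big(\frac nt+\frac{\sigma^2}n\Big)I. \tag{15}$$

Next apply (14) with $V=x_1/\sqrt n$, first to $D=\widehat F^\top$ and then to $D=U^\top$. Over the window,
$$\sum\|\widehat Fx_1\|^2\le\sum\|Fx_1+\zeta\|^2\lesssim t,\qquad \sum\|Ux_1\|^2\le\sum\|\mathbf u\|^2\lesssim t.$$
Hence $\mathbb E\|e\|^2\lesssim1$ and $\mathbb E\|Ux_1\|^2\lesssim1$ at the probe. The second bound gives the regret of the probe. The first, together with (15) and the bounds on $\zeta$, gives (6) after summing over columns.

For (7), write
$$N\gamma(\widehat G-G)=\sum s\,e\,\mathbf e_i^\top+\sum s\,\zeta\,\mathbf e_i^\top,$$
where both sums run over the $Nn$ probes. The first sum is a martingale. By (15) and $t\ge n^2/\sigma^2$, its image under $\Pi'$ has expected squared Frobenius norm $O(Nr\sigma^2)$.

For unit vectors $v\in\operatorname{range}\Pi'$ and $v'\in\mathbb R^n$, the second sum gives the scalar $\sum s\langle v,\zeta\rangle v_i'$. Its terms are independent, centered and bounded by $C$, with total variance $O(N\sigma^2)$. Apply Bernstein's inequality over a pair of $1/4$-nets, containing at most $9^{r+n}$ pairs. The image of the second sum under $\Pi'$ then has expected squared operator norm at most
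$$C\big(N\sigma^2(r+n)+(r+n)^2\big)\lesssim N\sigma^2(r+n).$$
Dividing by $N^2\gamma^2=N\beta$ proves (7). ∎

### D.3 Proof of Lemma 4

Since $\sqrt\Phi\ge L$, all amplitudes are at least one. By Lemma 3, the probes have expected regret $O(n\sqrt\Phi)$.

Put $\Delta_0=\widehat G_0-G$ and $G'=G+(I-\Pi)\Delta_0$. For the analysis only, set $\widetilde G_{L+1}=G$ and continue the recursion up to $\widehat G_{L+2}$. Apply (14) with
$$D=\widehat G_j-G',\qquad V=V_j,\qquad Y=V_j^\top(\widetilde G_{j+1}-G').$$
Telescope separately over odd and even $j$. Both chains start from $\Pi\Delta_0$. Using (2) to pass between $G'$ and $G$, we obtain
$$\sum_k\|\Delta_k^\top z_k\|^2\lesssim b\|\Pi\Delta_0\|_F^2+b\sum_{j<L}\|V_j^\top(\widetilde G_{j+1}-G)\|_F^2+\sum_k\|\Delta_0^\top(I-\Pi)\mathbf Q\mathbf w_k\|^2.$$

Each term is covered by (6). The projection $\Pi$ is fixed, $V_j$ is known before sweep $j+1$ begins, and $\mathbf w_k$ is independent of $\Delta_0$. The windows have length $t\gtrsim T/n$ for $\widehat G_0$, and $t\gtrsim T/(nL)$ for $\widetilde G_j$. With $b=CT/L$, the three expectations are at most $Cn/\sqrt\Phi$ times
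$$\frac{\min\{T,\;m(n^2+\sigma^2T)\}}L,\qquad L\sigma^2T+n^2L^2,\qquad \sigma^2T+n^2,$$
respectively. By (3), their total is $O(n\sqrt\Phi)$. ∎
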